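# A Short Proof of a Corrected Equivalence Theorem in Infinite Horizon Optimal Control – Dissipativity, Stability and Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faulwasser and Kellett state that, near an interior optimal steady state, three properties of a continuous-time Optimal Control Problem (OCP) are equivalent: strict dissipativity with a polynomial rate, exponential stability of the optimal states, and exponential convergence of the optimal adjoints. We show by counterexamples that this statement needs two corrections. Strict dissipativity must refer to infinite-horizon optimal pairs, and the rate must be related to the growth of the rotated value function. We give a short, self-contained proof of the corrected theorem. The added growth condition holds automatically for quadratic rates with $\mathcal C^2$ storage. Our other hypotheses are a subset of the original ones: smooth data and value function, polynomial bounds on a rotated value function, exponentially convergent optimal inputs, a unique multiplier, and a non-singular Hessian of the Hamiltonian.

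## 1 Introduction

The long-time behaviour of an optimally controlled system can be studied through its value function, through the adjoints of the Pontryagin Maximum Principle (PMP), or through a dissipation inequality. For linear-quadratic problems, the link between optimality and dissipativity goes back to Willems [1971]. For non-linear problems, it has been developed in turnpike theory and economic model predictive control, see [Faulwasser and Grüne, 2020].

Faulwasser and Kellett [2021], cited below as [FK], join the three viewpoints. Their analysis culminates in [FK, Thm. 14], which asserts the local equivalence of (i) strict dissipativity with a polynomial rate, (ii) exponential stability, and (iii) exponential convergence of the adjoints.

The aim of this paper is a simpler proof. However, **the theorem is false as printed**, for two independent reasons. First, (i) implies neither (ii) nor (iii) if the exponent of the rate is unrestricted. Second, (ii) and (iii) do not imply strict dissipativity along finite-horizon optimal pairs, which the definition in [FK] includes.

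We therefore read (i) on the infinite horizon, as the converse argument in [FK] does. We prove (ii) ⇒ (iii) ⇒ (i) under a subset of the original hypotheses. We prove (i) ⇒ (ii) when, in addition, the rotated value function is non-negative and bounded by a multiple of the rate. Each implication for which we need this addition is false without it.

Section 2 fixes the setting. Section 3 treats primal stability, converse dissipativity and the adjoints, and then gives the equivalence and the counterexamples. Earlier work is discussed in Section 4, and Section 5 concludes.

## 2 Problem statement

Write $z=(x,u)\in\mathbb R^{n_x+n_u}$. For $T\in(0,\infty]$, the problem $\mathrm{OCP}_T(x_0)$ is

$$
V_T(x_0)\doteq\inf_{u\in\mathcal L^\infty}\int_0^T\ell(z(t))\,\mathrm dt
\quad\text{subject to}\quad \dot x=f(z),\quad x(0)=x_0,\quad z(t)\in\mathbb Z. \tag{1}
$$

Here $\mathbb Z=\{z\mid g(z)\le0\}$, and $f,\ell,g$ are $\mathcal C^2$. Let $\bar z\in\operatorname{int}\mathbb Z$ minimize $\ell$ among the steady states in $\mathbb Z$. We normalize $\bar z=0$ and $\ell(0)=0$.

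As in [FK, Thm. 14], we assume that $V\doteq V_\infty$ is finite, attained and $\mathcal C^2$ near $0$. An *optimal pair* is a minimizer of $\mathrm{OCP}_\infty(x_0)$, unless a finite horizon is specified. It need not be unique. By the principle of optimality, tails of optimal pairs are optimal, and

$$
V(x_0)=\int_0^t\ell(z(s))\,\mathrm ds+V(x(t)). \tag{2}
$$

Consequently, replacing a tail by another optimal pair preserves optimality.

All statements are local. They concern all optimal pairs with $x_0$ in some neighborhood of $0$, which we may shrink. A signal $y\in\{x,u,\lambda\}$ *converges exponentially* to $\bar y$ if

$$
\|y(t)-\bar y\|\le Ce^{-\rho t}\quad\text{for a.e. }t\ge0,
$$

with $C,\rho>0$ independent of the pair. The convergence is *proportional* if the bound has the form $C\|x_0\|e^{-\rho t}$. *Exponential stability* means proportional convergence of $x$ to $0$.

### 2.1 Necessary conditions of optimality

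Let $H(\lambda,z)\doteq\ell(z)+\lambda^\top f(z)$. We work in the PMP setting of [FK, (5), (6)]. The optimal adjoint is

$$
\lambda(t)=\nabla V(x(t)), \tag{3}
$$

and for a.e. $t$ with $z(t)\in\operatorname{int}\mathbb Z$ it satisfies

$$
\nabla_zH(\lambda(t),z(t))=(-\dot\lambda(t),\,0). \tag{4}
$$

A *steady-state multiplier* is a solution $\bar\lambda$ of $\nabla_zH(\bar\lambda,0)=0$.

### 2.2 Dissipativity of OCPs

**Definition 1 (Dissipativity of $\mathrm{OCP}_\infty$).** A function $S\ge0$ of the state is a *storage function with rate* $\alpha$ if, along all optimal pairs and for all $t\ge0$,

$$
S(x(t))-S(x_0)\le\int_0^t\ell(z(s))-\alpha(\|z(s)\|)\,\mathrm ds. \tag{5}
$$

The OCP is *dissipative* if this holds with $\alpha=0$. It is *strictly dissipative* if it holds with $\alpha\in\mathcal K_\infty$. The rate is *polynomial* if $\alpha(s)=cs^p$ with $c>0$ and $p\ge1$.

The *rotated value function* is $W_S\doteq V+S-S(0)$. By (2), inequality (5) is the same as

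$$
W_S(x(t))+\int_0^t\alpha(\|z(s)\|)\,\mathrm ds\le W_S(x_0). \tag{6}
$$

## 3 Results

### 3.1 Primal stability

**Assumption 1 (Polynomial bounds).** There is a storage function $S_0$ with rate $0$ such that $w_3\|x\|^{w_4}\le W_{S_0}(x)\le w_1\|x\|^{w_2}$ near $0$, where all $w_i>0$.

**Assumption 2 (Input bound).** The optimal inputs converge exponentially to $0$.

These assumptions come from [FK, Ass. 4 and (15)]. The first gives $V(0)=0$. It also gives Lyapunov stability: by (6), a trajectory with $w_1\|x_0\|^{w_2}<w_3\varepsilon^{w_4}$ never meets the sphere $\|x\|=\varepsilon$, if $\varepsilon$ is small. Thus we may assume that **the optimal states remain in any prescribed ball around $0$**. The optimal inputs are uniformly bounded and $f(0)=0$. Hence there is $K>0$ such that

$$
\|\dot x(t)\|\le K\|z(t)\| \tag{7}
$$

almost everywhere along all optimal pairs.

**Proposition 1 (Matched dissipativity ⇒ exp. stability).** *Let Assumptions 1 and 2 hold. Let $S$ be a storage function with polynomial rate $cs^p$ such that, for some $w>0$,*

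$$
0\le W_S(x)\le w\|x\|^p\quad\text{near }0. \tag{M}
$$

*Then the origin is exponentially stable.*

*Proof.* Put $E(t)\doteq\int_t^\infty\|z\|^p\,\mathrm ds$ and $\gamma\doteq w/c$. Applying (6) and (M) to the tail that starts at time $t$ gives

$$
E(t)\le\gamma\|x(t)\|^p\le-\gamma\dot E(t).
$$

Hence $E(t)\le\gamma\|x_0\|^pe^{-t/\gamma}$. Since $E(0)<\infty$, we have $x(t_k)\to0$ for some $t_k\to\infty$. By (7), $\left|\frac{\mathrm d}{\mathrm dt}\|x\|^p\right|\le pK\|z\|^p$. Integrating over $[t,t_k]$ and letting $k\to\infty$ yields

$$
\|x(t)\|^p\le pKE(t)\le pK\gamma\|x_0\|^pe^{-t/\gamma}.\qquad\square
$$

**Remark 1 (When (M) holds).** In [FK], the function $S_0$ also certifies strictness. Then (M) holds as soon as $p\le w_2$. It also holds for every $\mathcal C^2$ storage function with $p\le2$. Indeed, (6) along the times $t_k$ gives $W_S\ge0=W_S(0)$ near $0$, so $W_S(x)=O(\|x\|^2)$.

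### 3.2 Converse dissipativity

**Proposition 2 (Exp. convergence ⇒ strict dissipativity).** *Let Assumptions 1 and 2 hold, and let $x$ converge exponentially to $0$. Then, for every $p\ge1$, there is a storage function with rate $s^p$. It satisfies (M) if $x$ and $u$ converge proportionally.*

*Proof.* For $\xi$ in a small closed ball $\mathcal B$ around $0$, let $D(\xi)$ be the supremum of $\int_0^\infty\|z\|^p\,\mathrm dt$ over the optimal pairs from $\xi$. It is finite by exponential convergence. Optimal states from small $x_0$ stay in $\mathcal B$, and replacing tails gives

$$
D(x(t))+\int_0^t\|z\|^p\,\mathrm ds\le D(x_0).
$$

Set $S\doteq D-V+\max_{\mathcal B}V\ge0$ on $\mathcal B$, and $S\doteq0$ elsewhere. Then $W_S=D-D(0)$ on $\mathcal B$, so the last display is (6). In the proportional case $0\le D(\xi)\le w\|\xi\|^p$ for some $w$, which gives (M). $\square$

### 3.3 Convergence of the adjoints

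**Assumption 3 (Regularity at the steady state).** There is exactly one steady-state multiplier $\bar\lambda$, and $\det\nabla_z^2H(\bar\lambda,0)\ne0$.

This is [FK, Ass. 5 and 6]. It allows $H_{uu}$ to be singular.

**Proposition 3 (Primal ⇔ adjoint convergence).** *Let Assumptions 1–3 hold. Then $x$ converges exponentially to $0$ if and only if $\lambda$ converges exponentially to $\bar\lambda$. If $u$ converges proportionally, the same equivalence holds for proportional convergence.*

*Proof.* The map $h(\xi)\doteq\nabla_zH(\bar\lambda,(\xi,0))$ vanishes at $0$ and has an injective derivative there. So there are $m,r>0$ with $\|h(\xi)\|\ge m\|\xi\|$ for $\|\xi\|\le r$. Take $r$ small and keep the optimal states in this ball. By Assumption 2, there is $t_0$, independent of the pair, such that (4) holds for a.e. $t\ge t_0$. If $u$ converges proportionally, we can take $t_0=0$.

*From $x$ to $\lambda$.* Since $\nabla V$ is locally Lipschitz, (3) gives $\|\lambda(t)-\nabla V(0)\|\le C\|x(t)\|$. By (4), $(-\dot\lambda,0)$ tends to $\nabla_zH(\nabla V(0),0)$. This limit is zero because $\lambda$ is bounded. Uniqueness of the multiplier gives $\nabla V(0)=\bar\lambda$.

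*From $\lambda$ to $x$.* We average (4) over a short window $I=[t,t+\tau]$, where $t\ge t_0$ and $0<\tau\le1$. Put

$$
d(t)\doteq\operatorname*{ess\,sup}_{s\in I}\big(\|u(s)\|+\|\lambda(s)-\bar\lambda\|\big).
$$

By (7) and Gronwall's inequality, $\|x(s)-x(t)\|\le Ke^K\tau\,(\|x(t)\|+d(t))$ on $I$. The map $\nabla_zH$ is Lipschitz on bounded sets. Hence, for a.e. $s\in I$,

$$
\|\nabla_zH(\lambda(s),z(s))-h(x(t))\|\le K_1\big(\tau\|x(t)\|+d(t)\big),
$$

with $K_1>0$ independent of $t$, $\tau$ and the pair. By (4), the mean of $\nabla_zH$ over $I$ is $\tau^{-1}(\lambda(t)-\lambda(t+\tau),0)$, whose norm is at most $2d(t)/\tau$. Therefore

$$
m\|x(t)\|\le\|h(x(t))\|\le K_1\tau\|x(t)\|+(K_1+2/\tau)\,d(t).
$$

Fix $\tau$ with $K_1\tau\le m/2$. We obtain a constant $K_2$ such that

$$
\|x(t)\|\le K_2\,d(t)\qquad\text{for all }t\ge t_0. \tag{8}
$$

So $x$ inherits the bounds on $u$ and $\lambda-\bar\lambda$. On $[0,t_0]$ the bound $\|x\|\le r$ suffices. $\square$

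### 3.4 Equivalence of OCP dissipativity and stability

**Theorem 4 (Local equivalence, corrected).** *In the setting of Section 2, let Assumptions 1–3 hold, and consider the following local statements.*

- *(i) $\mathrm{OCP}_\infty$ is strictly dissipative with a polynomial rate.*
- *(ii) The origin is exponentially stable for all infinite-horizon optimal pairs.*
- *(iii) The infinite-horizon optimal adjoints converge exponentially to $\bar\lambda$.*

*Then (ii) ⇒ (iii) ⇒ (i), and (i) together with (M) implies (ii). Thus the three statements are equivalent under the following proviso: if (i) holds, its storage function and rate can be chosen to satisfy (M).*

*If the optimal inputs converge proportionally, then "(i) with (M)", (ii), and "(iii) with proportional convergence" are equivalent with no proviso. In that case the proviso is also necessary for the equivalence of (i)–(iii).*

*Proof.* Proposition 3 gives (ii) ⇒ (iii). Propositions 3 and 2 give (iii) ⇒ (i). Proposition 1 gives (ii) from (i) and (M). The second part follows from Proposition 1 and the proportional cases of Propositions 2 and 3. $\square$

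This completes the proof. The two examples below only serve to show that neither correction can be omitted. They also satisfy the hypotheses of [FK, Thm. 14] that we have not used:

- $\ell$ is Lipschitz on $\mathbb Z$.
- $S_0$ is $\mathcal C^2$ and is a storage function for all horizons.
- The linearization of $f$ at $0$ is stabilizable.
- Some admissible input makes the stage cost decay exponentially.

**Example 1 (Unmatched exponents).** Let $\mathbb Z=[-1,1]^{n_x+1}$ and $\ell=L-x^\top f$, with either of the following data.

| | $f$ | $L$ | $W$ |
|---|---|---|---|
| (a) | $u-x^3$ | $u^2$ | $x^4/4$ |
| (b) | $(-x_1,\ u-x_2)$ | $3(u^3-x_1)^2$ | $2x_1^2+x_2^6$ |

In case (a), $L-\nabla W^\top f=u^2-x^3u+x^6\ge\frac12(u^2+x^6)$. In case (b), the inequalities $6x_2^5u\le5x_2^6+u^6$ and $L+3x_1^2\ge\frac32u^6$ give $L-\nabla W^\top f\ge x_1^2+x_2^6+\frac12u^6$. So in both cases there is $c>0$ with

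$$
\nabla W^\top f\le L-c\|z\|^6\quad\text{on }\mathbb Z. \tag{9}
$$

Hence $S_0\doteq W-\frac12\|x\|^2+1\ge0$ satisfies (5) with rate $cs^6$ along *all admissible* pairs. Statement (i) holds, even for all horizons.

The cost on $[0,T]$ is $\int_0^TL\,\mathrm dt+\frac12\|x_0\|^2-\frac12\|x(T)\|^2$. If $\int_0^\infty L\,\mathrm dt<\infty$, then $\|x\|^6$ is integrable by (9). It is also Lipschitz in time, so $x(t)\to0$. Therefore $V=\frac12\|x\|^2$, $W_{S_0}=W$ and $\lambda=x$, and the optimal pairs are exactly those with $L=0$ a.e. That is, $u=0$ in (a) and $u=x_1^{1/3}$ in (b). Assumptions 1 and 2 follow. The only multiplier is $\bar\lambda=0$, and $\det\nabla_z^2H(0,0)$ equals $-1$ in (a) and $-8$ in (b). So Assumption 3 holds too.

The linearization is controllable in (a) and stabilizable in (b). The inputs $u=x^3-x$ and $u=0$, respectively, make $\ell$ decay exponentially. From interior initial states, the state constraints never become active.

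Finite-horizon minimizers exist as well. In (a) this is the standard existence theorem, as the input set is compact, $f$ is affine in $u$, and $\ell$ is convex in $u$. In (b), $x_1$ is a given function of time, and we apply the theorem of Neustadt [1963] to $y=(x_2,\int L)$. It states that $\dot y=Ay+\varphi(t,u)$ has compact reachable sets if $\varphi$ is continuous and the input set is compact.

In case (a),

$$
\lambda(t)=x(t)=\frac{x_0}{\sqrt{1+2x_0^2t}},
$$

so **(i) holds, while (ii) and (iii) fail**. In case (b), with $x_0=(a,b)$,

$$
\lambda(t)=x(t)=\Big(ae^{-t},\ be^{-t}+\tfrac32a^{1/3}\big(e^{-t/3}-e^{-t}\big)\Big).
$$

For $b=0$ and $a\to0$ we have $\|x(1)\|/\|x_0\|\to\infty$. So **(i) and (iii) hold, while (ii) fails**.

**Example 2 (Finite horizons).** Choose smooth functions $q,\sigma:[0,\infty)\to[0,\infty)$ as follows.

- $q$ vanishes exactly at $0$ and $1$, and $q\le1$ on $[0,2]$. Moreover, $q(s)=s^2$ for $s\le\frac12$ and $q(s)=s$ for $s\ge3$.
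- $\sigma=5$ on $[0,\frac12]$, $\sigma\ge5$ on $[0,1]$, $\sigma(1)=6$, and $\sigma=0$ on $[2,\infty)$.

Let $x,u\in\mathbb R^2$, with the single constraint $\|u\|^2\le1$. Let $J$ be the rotation by a right angle, and set

$$
S_0(x)=\sigma(\|x\|),\qquad f=Jx+u,\qquad L=\|u\|^2+q(\|x\|),\qquad\ell=L+\nabla S_0^\top u.
$$

Since $\nabla S_0^\top Jx=0$, the cost on $[0,T]$ is $\int_0^TL\,\mathrm dt+S_0(x(T))-S_0(x_0)$. Thus $S_0$ is a storage function along all admissible pairs. At steady states $\ell=\|x\|^2+q(\|x\|)$, so the origin is the only optimal one. Moreover, $\bar\lambda=0$, $\nabla_z^2H(0,0)=2I$, the linearization is controllable, and $\ell$ is Lipschitz on $\mathbb Z$. Multiplying $x$ and $u$ by $e^{-Jt}$ preserves norms and costs and turns the dynamics into $\dot x=u$. We use these coordinates from now on.

*Infinite horizon.* If $\int_0^\infty L\,\mathrm dt<\infty$, then $q(\|x(t)\|)\to0$, so $\|x(t)\|$ tends to $0$ or $1$. Hence $W_{S_0}(x_0)$ is the infimum of $\int_0^\infty L\,\mathrm dt$, with a surcharge of $1$ in the second case. For $\|x\|\le\frac12$ we have $L=\|u+x\|^2-\frac{\mathrm d}{\mathrm dt}\|x\|^2$. It follows that $V=W_{S_0}=\|x\|^2$ on this ball, with the unique optimal input $u=-x$, and that $W_{S_0}\ge\frac14$ outside it. At infinity $W_{S_0}$ grows quadratically, since $\|u\|\le1$ and $q(s)=s$. So all hypotheses hold, with the bounds of Assumption 1 valid globally. Statements (i)–(iii) hold, and so does (M) with $p=2$.

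*Finite horizon.* Let $x_0=0$ and $T>4$. A minimizer exists by convexity in $u$. Compare it with resting at $0$ and then moving to $\|x\|=2$ at unit speed. This gives

$$
\int_0^TL\,\mathrm dt+S_0(x(T))\le4.
$$

Thus $V_T(0)<0$ and $\|x(T)\|>1$, and $L\le4/T<1$ on a set of positive measure.

By the PMP, $H=L+(\nabla S_0+\lambda)^\top u$ is a.e. constant, and $u(t)$ minimizes it over the unit ball. Varying the length of $u(t)$ gives $(\nabla S_0+\lambda)^\top u\le-2\|u\|^2$. Hence $\|u\|^2\le q(\|x\|)-H$, with equality when $\|u\|<1$. Evaluating this where $L\le4/T$ shows $-H\le4/T$. The time spent in $\frac12\le\|x\|\le1$ is therefore at least

$$
\Delta_T\doteq\int_{1/2}^1\frac{\mathrm ds}{\sqrt{q(s)+4/T}}.
$$

As $q(s)=O((1-s)^2)$, we have $\Delta_T\to\infty$ for $T\to\infty$. If (5) held along these pairs with some $S\ge0$ and $\alpha\in\mathcal K_\infty$, then $\alpha(\frac12)\Delta_T\le S(0)+V_T(0)\le S(0)$, a contradiction. So **(ii) and (iii) hold, while strict dissipativity over all horizons fails for every rate**.

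## 4 Discussion

### 4.1 Overview of results

Under the hypotheses of [FK, Thm. 14], all six implications are now decided.

| Implication | Status |
|---|---|
| (ii) ⇒ (iii) | True. |
| (ii) ⇒ (i) and (iii) ⇒ (i) | True on the infinite horizon. False over all horizons (Example 2). |
| (i) ⇒ (ii) and (i) ⇒ (iii) | True with (M). False without it (Example 1a). |
| (iii) ⇒ (ii) | True under the proviso of Theorem 4. False without it (Example 1b). |

One may also read (ii) in the weaker sense of Lyapunov stability plus exponential convergence, which is the bound displayed in [FK, Prop. 6]. Then Proposition 3 gives (ii) ⇔ (iii) with no proviso, and Example 1a still refutes (i) ⇒ (ii).

The original proof passes through [FK, Lemmas 1, 3; Thms. 2, 4, 10, 11; Props. 6, 7, 13]. It uses Barbalat's lemma, a controllability-based bound on storage functions, a turnpike measure estimate and the implicit function theorem. None of these is needed here. Nor do we need stabilizability, an exponential cost bound or a smooth storage function.

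Each correction concerns one step of that proof. The proof of [FK, Prop. 6] infers exponential stability from polynomial bounds without relating their exponents. The proof of [FK, Prop. 7] estimates only infinite-horizon solutions. In addition, the proof of [FK, Prop. 13] uses an exponential bound on $\dot\lambda$ that it neither assumes nor derives. Averaging removes $\dot\lambda$ from the argument. The separate non-local attractivity statement [FK, Thm. 9] is not treated here.

### 4.2 Links to existing results

*Ideas taken from [FK].* The three statements, the assumptions and the Lyapunov function $W_S$ come from [FK]. So do the Lipschitz estimate that leads from $x$ to $\lambda$, and the idea of recovering primal variables through the Hessian of $H$. Proposition 2 follows the idea of [FK, Prop. 7], and $D$ is a variant of the available storage of Willems [1972]. Converse results for finite horizons, under turnpike hypotheses, are given by Faulwasser et al. [2017].

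*Integral criteria for stability.* The tail integral in Proposition 1 is a classical argument in the style of Datko [1970]. See [Teel et al., 2002] for non-linear versions. Condition (M) plays the role of the common exponent in the usual Lyapunov criterion [Khalil, 2002, Thm. 4.10]. In discrete time, Damm et al. [2014] likewise obtain exponential turnpikes from a bound on an auxiliary value function.

*Observability and hyperbolicity.* Estimate (8) says that the state is observable from the input and the adjoint. Trading a derivative for a difference quotient over a short window is the device behind Landau's interpolation inequality. Estimates in the opposite direction, from primal variables to adjoints, appear in [Faulwasser et al., 2020]. In Example 1a the linearized optimality system has the eigenvalue zero. It therefore lacks the hyperbolicity on which the exponential turnpike theorem of Trélat and Zuazua [2015] rests.

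## 5 Conclusions

Under Assumptions 1–3, the corrected local equivalence theorem follows from one differential inequality, one explicit storage function and one average of the adjoint equation. The corrections are that dissipativity refers to infinite-horizon optimal pairs and that its rate matches the rotated value function as in (M). Examples satisfying all the original hypotheses show that neither can be omitted.

## References

T. Damm, L. Grüne, M. Stieler and K. Worthmann. An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM J. Control Optim.*, 52(3):1935–1957, 2014.

R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.*, 32:610–616, 1970.

T. Faulwasser and L. Grüne. Turnpike properties in optimal control: An overview of discrete-time and continuous-time results. arXiv:2011.13670, 2020.

T. Faulwasser, L. Grüne, J.-P. Humaloja and M. Schaller. The interval turnpike property for adjoints. arXiv:2005.12120, 2020.

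[FK] T. Faulwasser and C. M. Kellett. On continuous-time infinite horizon optimal control – Dissipativity, stability and transversality. arXiv:2001.09601. Numbering refers to the 2021 version.

T. Faulwasser, M. Korda, C. N. Jones and D. Bonvin. On turnpike and dissipativity properties of continuous-time optimal control problems. *Automatica*, 81:297–304, 2017.

H. K. Khalil. *Nonlinear Systems*. Prentice Hall, 3rd edition, 2002.

L. W. Neustadt. The existence of optimal controls in the absence of convexity conditions. *J. Math. Anal. Appl.*, 7:110–117, 1963.

A. Teel, E. Panteley and A. Loría. Integral characterizations of uniform asymptotic and exponential stability with applications. *Math. Control Signals Systems*, 15:177–201, 2002.

E. Trélat and E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations*, 258(1):81–114, 2015.

J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16(6):621–634, 1971.

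J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45:321–351, 1972.
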